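# An exactly solvable adversarial flow network and a lower bound on lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial flow networks (AFlowNets) assign a unique equilibrium to a finite two-player zero-sum game of perfect information. We construct a family of random games in which this equilibrium can be analysed at long horizons. Two players alternately move a token on $\mathbb Z^d$ and pay each other independent tolls. The toll law is log-gamma, with shape matched to the reward scale $\lambda$; the case $\lambda=\infty$ is minimax play with exponential tolls. For $d=1$ we find the limiting law of the opening policy and prove that the value of the $n$-move game has standard deviation of exact order $n^{1/4}$. Also for $d=1$ and sufficiently long games, every agent that sees only $k$ moves ahead misses the best opening move with probability $\Omega(k^{-1/4})$. For $d\ge2$ the root-mean-square value is at most polylogarithmic in $n$.

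## 1 Introduction

Jiralerspong et al. (2024) extended generative flow networks (GFlowNets) to games. They proved that the resulting AFlowNets have a unique equilibrium, and trained convolutional policies that find over 80% of optimal moves in Connect-4. Uniqueness does not tell us what the equilibrium of a long game looks like, or how far ahead a policy must see to reproduce it.

These questions are difficult when different move orders reach the same position, since sibling values are then dependent. For one player, integrable probability supplies a test case. The log-gamma polymer (Seppäläinen, 2012) can be read as a GFlowNet on a lattice, and its fluctuation exponent is $1/3$. For two-player lattice games, the general bounds are of order $\sqrt n$ up to logarithms (§2.2). We know of no earlier example with an identified nontrivial exponent.

Our starting point is that a zero-sum AFlowNet alternates arithmetic and harmonic means. With gamma weights, this alternation turns backward induction into a Gibbs sampler. The two-player game is therefore reversible in time, and it behaves quite differently from the polymer.

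For the toll laws of §3.1, the contributions are:

1. An explicit stationary law for backward induction (§3.2), and a rate of convergence to it on the line (§4.1).
2. Matching upper and lower bounds of order $\sqrt n$ on the variance of the value on the line, including for minimax play (§4.1).
3. An $\Omega(k^{-1/4})$ error bound for all depth-$k$ agents on the line, when $n\ge Ck^3$ (§4.2).
4. Polylogarithmic bounds on the value in every dimension $d\ge2$, again including minimax play (§4.3).

The convergence rate and the bounds concern the game that simply stops after $n$ moves. They need no special terminal reward. Proofs are in Appendix B.

## 2 Background

### 2.1 Branch-adjusted AFlowNets

Consider a finite game tree with alternating moves and positive terminal rewards satisfying $R_1^\circ R_2^\circ=1$. Let $B_i(s)$ be the product of the branching factors at player $i$'s turns before state $s$.

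The branch-adjusted AFlowNet has flows $F_i=R_i^\circ/B_i$ at the leaves. At a turn of player $i$, the flow $F_i(s)$ is the sum over children, and the policy is $P_i(s'\mid s)=F_i(s')/F_i(s)$. The opponent's flow at $s$ is the expectation of its flow at a child drawn from $P_i$.

Put $V_i=B_iF_i$. Induction from the leaves gives

$$V_1(s)V_2(s)=1,\qquad V_i(s)=\frac1{|\mathrm{Ch}(s)|}\sum_{s'\in \mathrm{Ch}(s)}V_i(s')\quad\text{if $i$ moves at $s$}.\tag{1}$$

The first identity underlies the trajectory balance objective of Jiralerspong et al. (2024, §3.3).

### 2.2 Past approaches to random games on lattices

Garnier and Ziliotto (2023) study token games on lattices with bounded i.i.d. payoffs. For oriented games they prove that the value per move converges. Their error bound for the total payoff is of order $\sqrt n$ up to logarithms. Attia et al. (2024) treat more general directed graphs, and Sepúlveda and Ziliotto (2024) relate a game of this kind to oriented percolation.

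The closest idea to ours is due to Holroyd, Marcovici and Martin (2019). They identify backward induction in certain win–lose percolation games with Glauber dynamics for the hard-core model, and use this to study draws. We find such a correspondence for additive payoffs and use it to obtain rates.

## 3 Method: A game with reversible backward induction

### 3.1 The toll game

**Setting.** A token starts at $x_0\in\mathbb Z^d$. The players alternately move it to a nearest neighbour, for $n$ moves in total, with player 1 first. We number moves from the end, so move $n$ is played first. Whoever lands on $x$ at move $j$ pays the toll $\omega_j(x)$ to the opponent. The tolls are drawn before play and are part of the description of the game.

Fix $\lambda\in(0,\infty]$. The tolls are i.i.d. with law

$$\nu(dt)\propto\exp(-t-e^{-\lambda t})\,dt.$$

For finite $\lambda$, the variable $e^{-\lambda\omega}$ is $\mathrm{Gamma}(1/\lambda)$. At $\lambda=1$ the tolls are Gumbel, and at $\lambda=\infty$ they are exponential with mean 1.

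Let $R_i^\circ=\exp(\lambda\cdot\text{net receipts of player }i)$, and form the AFlowNet on the tree of histories. Its *value* is $v_n=\lambda^{-1}\log V_1(s_0)$, where $s_0$ is the root. Its *best opening* is its most probable first move. At $\lambda=\infty$, these terms mean the minimax value and the optimal first move.

**Notation.** Constants $c,C>0$ may depend on $\lambda$ and $d$, and may change between lines. Write $\operatorname{smin}_i t_i=-\lambda^{-1}\log\sum_i e^{-\lambda t_i}$, which is the minimum when $\lambda=\infty$. *Row $j$* is indexed by the sites whose coordinate sum has the parity of $j$. We take $x_0$ in row $n+1$.

**Proposition 1.** *Define $y_0=0$ and*

$$y_j(x)=\omega_j(x)-\operatorname*{smin}_{z\sim x}y_{j-1}(z).\tag{2}$$

*The best opening minimizes $y_n(z)$ over $z\sim x_0$. For finite $\lambda$, the opening policy is proportional to $e^{-\lambda y_n(z)}$. With one extra independent toll,*

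$$y_{n+1}(x_0)=v_n+\omega_{n+1}(x_0)+\lambda^{-1}\log(2d)\,\mathbf 1_{n\text{ even}}.$$

Each step of (2) is nonexpansive in the supremum norm. Adding a constant to one row subtracts it from the next.

### 3.2 Stationary rows and dual tolls

**On the line.** Let $\xi,\xi'$ be independent with density proportional to $\exp(-t/2-e^{-\lambda t})$, and let $\rho$ be the law of $\xi-\xi'$. Its density is proportional to $\cosh(\lambda t/2)^{-1/\lambda}$, or to $e^{-|t|/2}$ when $\lambda=\infty$. Call a row *stationary* if its increments $y(x+2)-y(x)$ are i.i.d. with law $\rho$.

**On the torus.** Let $\lambda<\infty$, and let $N\ge4$ be even. For a field $y$ on $(\mathbb Z/N\mathbb Z)^d$, the *slack* of an edge $e=xz$ is $s_e=y(x)+y(z)$. Let $\pi\propto e^{-U}$, where

$$U(y)=\sum_xy(x)+\sum_e e^{-\lambda s_e}=\sum_e\Phi(s_e),\qquad \Phi(s)=\frac{s}{2d}+e^{-\lambda s}.\tag{3}$$

Fields with the same slacks are identified; equivalently, one site is pinned to zero. Then $\pi$ is a log-concave probability measure. Call a row *stationary* if, up to an additive constant, it is distributed as the restriction of $\pi$ to its parity class.

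**Proposition 2.** *In either setting, run (2) from a stationary row $\tilde y_0$ independent of the tolls. Then every row $\tilde y_j$ is stationary. The dual tolls*

$$\hat\omega_j(x)=\tilde y_j(x)+\operatorname*{smin}_{z\sim x}\tilde y_{j+1}(z)$$

*are i.i.d. with law $\nu$, and for even $n$,*

$$\tilde y_n(x)-\tilde y_0(x)=\sum_{j=1}^{n/2}\big(\omega_{2j}(x)-\hat\omega_{2j-2}(x)\big).\tag{4}$$

The two arrays in (4) depend on each other, but each is i.i.d. Averaging over $x$ therefore reduces the variance of both. This is the source of our upper bounds.

## 4 Results

### 4.1 The equilibrium on the line

**Proposition 3.** *Let $d=1$ and $\lambda\in(0,\infty]$. The law of any $\ell$ consecutive increments of $y_n$ is within total variation distance $C\ell^{1/2}n^{-1/4}$ of $\rho^{\otimes\ell}$.*

For finite $\lambda$, the equilibrium probability of opening to the right therefore converges in law to $\mathrm{Beta}(\frac1{2\lambda},\frac1{2\lambda})$. Gumbel tolls give the arcsine law. Under minimax play, the cost of the wrong opening converges to an exponential law with mean 2.

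**Proposition 4.** *Let $d=1$ and $\lambda\in(0,\infty]$. For all sufficiently large $n$,*

$$c\sqrt n\le\operatorname{Var}v_n\le\mathbb E v_n^2\le C\sqrt n.$$

If a single player makes every move and collects every toll, the same weights give the log-gamma polymer, or exponential last-passage percolation at $\lambda=\infty$. Introducing an opponent changes the exponent from $1/3$ to $1/4$.

### 4.2 A lower bound on lookahead

A *depth-$k$ agent* chooses its opening from $n$, the tolls of the first $k$ moves, and independent randomness. It may know the toll law and use unlimited computation.

**Proposition 5.** *Let $d=1$, $\lambda\in(0,\infty]$, $k\ge1$ and $n\ge Ck^3$. Every depth-$k$ agent misses the best opening with probability at least $ck^{-1/4}$. For finite $\lambda$, every depth-$k$ estimate of the opening policy has expected total variation error at least $ck^{-1/4}$.*

Finding a fraction $1-\varepsilon$ of best moves in long games thus requires depth $\Omega(\varepsilon^{-4})$. The bound holds for every training objective. It applies, for example, to any convolutional policy whose receptive field extends $k$ moves into the array of tolls.

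### 4.3 Higher dimensions

**Proposition 6.** *For every $\lambda\in(0,\infty]$ and $n\ge2$,*

$$\mathbb E v_n^2\le\begin{cases}C\log^3n,&d=2,\\ C\log^2n,&d\ge3.\end{cases}$$

A fixed line of play has a net payoff with standard deviation of order $\sqrt n$. Optimal play by both sides cancels all but a polylogarithmic amount of it.

## 5 Related work

**Solvable models and random games.** The beta–gamma identity and dual weights are adapted from Seppäläinen (2012) and, for exponential weights, Balázs, Cator and Seppäläinen (2006). In the variables $e^{-\lambda y}$, the measure (3) is an auto-model in the sense of Besag (1974). The exponent $1/4$ is that of the linear interface of Edwards and Wilkinson (1982). Sire (2008) studies a polymer-like contest on a tree. Cardona-Tobón, Sturm and Swart (2024) study minimax games with transpositions and random terminal outcomes.

**Proof techniques.** Identity (4) is an explicit forward–backward martingale decomposition (Lyons and Zheng, 1988). Proposition 3 uses coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006).

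Proposition 6 follows the strategy of Magazinov and Peled (2022): chessboard estimates, then effective resistance, then curvature of a one-dimensional marginal. Their strategy needs curvature of the potential, which here vanishes at every positive slack as $\lambda\to\infty$. We recover it from single-site Poincaré inequalities, in the spirit of Helffer's argument (see Ledoux, 2001). The conductances that result are the players' move probabilities.

## 6 Discussion

The toll game gives an AFlowNet whose long-horizon behaviour is known, so it can serve as a benchmark for learned policies.

The results have three limitations. The toll law is tied to $\lambda$, and we prove nothing for other laws. We have no upper bound matching Proposition 5. We also do not claim that the logarithmic powers in Proposition 6 are sharp.

## Appendix A: Standard tools

**T1 (Confinement).** For a walk with increments of law $\rho$, started at zero, and $L\ge C$,

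$$\mathbb P\Big(\max_{i\le m}|S_i|\le L\Big)\ge e^{-C(1+m/L^2)}.$$

To see this, split time into blocks of $\lfloor cL^2\rfloor$ steps. By Kolmogorov's inequality and symmetry, with probability at least $1/4$ a block stays within $L/2$ of its start and has net displacement towards zero. If every block does so, all block endpoints lie in $[-L/2,L/2]$.

**T2 (Log-concavity).** Linear images of log-concave laws are log-concave. A log-concave variable $X$ on $\mathbb R$ with variance $\sigma^2$ has density at most $1/\sigma$, and $\mathbb P(|X-\mathbb EX|>\tau\sigma)\le e^{1-\tau}$ (Lovász and Vempala, 2007). Its Poincaré constant is at most $12\sigma^2$ (Bobkov, 1999). Poincaré inequalities pass to product measures with the same constant.

**T3 (Chessboard estimate; Fröhlich et al., 1978).** Suppose a measure on an even torus is reflection positive across all coordinate hyperplanes through sites. Let "bad" be a reflection-invariant property of a unit cube. For any set $S$ of cubes,

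$$\mathbb P(\text{all cubes in $S$ are bad})\le\mathbb P(\text{all cubes are bad})^{|S|/N^d}.$$

**T4 (Boundaries; Kesten, 1986).** Call two sites $*$-adjacent if their $\ell_\infty$ distance is 1. Let $K\subset\mathbb Z^d$, $d\ge2$, be finite and $*$-connected. Its *exterior boundary* consists of the sites that are $*$-adjacent to $K$ and joined to infinity by a nearest-neighbour path avoiding $K$. This boundary is nearest-neighbour connected.

**T5 (Bochner's formula).** Let $e^{-U}$ be a smooth positive log-concave density on $\mathbb R^m$, and let $\mathcal L=\Delta-\nabla U\cdot\nabla$. For $\varphi\in C_c^\infty$,

$$\mathbb E(\mathcal L\varphi)^2=\mathbb E\big[\|D^2\varphi\|_{\rm HS}^2+\langle\nabla\varphi,D^2U\,\nabla\varphi\rangle\big].$$

The functions $\mathcal L\varphi$ are dense among the mean-zero functions in $L^2$ (Cordero-Erausquin, Fradelizi and Maurey, 2004).

## Appendix B: Proofs

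### Proof of Proposition 1

Put $b=\lambda^{-1}\log 2d$. Suppose $j$ moves remain, the token is at $x$, and the mover's net receipts so far are $\sigma$. By (1) and induction, the mover's normalized flow $V_i$ equals $e^{\lambda(\sigma+a_j(x))}$, where

$$a_0=0,\qquad a_j(x)=-b-\operatorname*{smin}_{z\sim x}\big(\omega_j(z)+a_{j-1}(z)\big).$$

The policy is proportional to $e^{-\lambda(\omega_j(z)+a_{j-1}(z))}$. At $\lambda=\infty$, the display is the minimax recursion. A second induction gives $y_j=\omega_j+a_{j-1}+b\mathbf 1_{j\text{ odd}}$. The claims follow from $v_n=a_n(x_0)$. ∎

For upper bounds on $\|v_n\|_2$, it now suffices to bound $\|y_n(x)\|_2$ for even $n$. Equation (2) transfers the bound to odd rows, and Proposition 1 transfers it to the value.

### Proof of Proposition 2

**The line.** The map

$$(s_-,s_+)\mapsto\big(s_+-s_-,\ \operatorname{smin}(s_-,s_+)\big)$$

is a bijection of $\mathbb R^2$. It sends two independent copies of $\xi$ to the law $\rho\otimes\nu$. For finite $\lambda$, this is the independence of the ratio and sum of two $\mathrm{Gamma}(\frac1{2\lambda})$ variables. For $\lambda=\infty$, it is memorylessness.

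Suppose row $j$ is stationary, and consider the slacks $\tilde y_j(x)+\tilde y_{j+1}(z)$ for $x\sim z$. Pair them around each site $z$ of row $j+1$. The map sends these pairs to the increments of row $j$ and the tolls $\omega_{j+1}$. Hence the slacks are i.i.d. copies of $\xi$.

Now pair them around each site $x$ of row $j$. The map sends these pairs to the increments of row $j+1$ and the dual tolls $\hat\omega_j$. So row $j+1$ is stationary, and $\hat\omega_j$ is i.i.d. with law $\nu$ and independent of the increments of that row.

**The torus.** Under $\pi$, condition on either parity class. By (3), the other sites are independent, and $y(x)+\operatorname{smin}_{z\sim x}y(z)$ has law $\nu$ at each of them. Conditioning on row $j$ shows that rows $j$ and $j+1$ together have law $\pi$. Conditioning on row $j+1$ then gives the same conclusion as on the line.

In both settings, later dual tolls depend only on row $j+1$ modulo constants and on fresh tolls. Induction gives joint independence. Finally, the definitions give $\tilde y_{j+2}-\tilde y_j=\omega_{j+2}-\hat\omega_j$, and summing proves (4). ∎

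### Proof of Proposition 3

We may assume that $n$ is large and $\ell\le n$. Put

$$M=\ell\lceil n/\ell\rceil,\qquad L=n^{1/4},\qquad\delta=20L/n\le\tfrac12.$$

Fix $M$ consecutive increments of row $n$. They depend on at most $3n$ increments of row 0 and at most $4n^2$ tolls. We work in this region.

**The coupling.** Let $y_0^*$ be a $\rho$-walk, started at zero at the left end and conditioned to stay in $[-L,L]$. Take it independent of $\omega$. We evolve it by (2) with modified tolls that steer it towards $y$.

Let $\theta(t)=1$ if $\lambda<\infty$, and $\theta(t)=t$ if $\lambda=\infty$. At site $x$ of row $j$, write $\omega=\omega_j(x)$ and set

$$D=\operatorname*{smin}_{z\sim x}y^*_{j-1}(z)-\operatorname*{smin}_{z\sim x}y_{j-1}(z),\qquad \omega^*_j(x)=\omega+\operatorname{sgn}(D)\min\{|D|,\delta\theta(\omega)\}.$$

Then

$$|y^*_j-y_j|(x)\le\Big(\max_{z\sim x}|y^*_{j-1}-y_{j-1}|(z)-\delta\theta(\omega)\Big)^+.$$

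If $y_n^*(x)\ne y_n(x)$, following maximizing predecessors gives a path of $n$ tolls with $\sum\theta(\omega)<L/\delta=n/20$. This is impossible for finite $\lambda$. For $\lambda=\infty$, its probability is at most $2^n(n/20)^n/n!\le e^{-n}$.

**Its entropy cost.** Given $y_0^*$ and all earlier rows, the modified tolls in one row are independent. We claim that each has relative entropy at most $C\delta^2$ with respect to $\nu$.

For finite $\lambda$, the toll is shifted by some $b$ with $|b|\le\delta$. The relative entropy is $b+(e^{-\lambda b}-1)/\lambda\le C\delta^2$.

For $\lambda=\infty$, the toll is transformed by an increasing bijection $t\mapsto t+\psi(t)$ of $(0,\infty)$, with $\psi(0)=0$ and $|\psi'|\le\delta$. Integration by parts gives $\mathbb E\psi=\mathbb E\psi'$. The relative entropy is therefore

$$\mathbb E[\psi-\log(1+\psi')]=\mathbb E[\psi'-\log(1+\psi')]\le\delta^2.$$

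By the chain rule and T1, the relative entropy of $(y_0^*,\omega^*)$ with respect to an unconditioned walk and i.i.d. tolls is at most

$$C(1+n/L^2)+Cn^2\delta^2\le C\sqrt n.$$

**Conclusion.** By Proposition 2 and data processing, the $M$ increments of $y_n^*$ have relative entropy at most $C\sqrt n$ with respect to $\rho^{\otimes M}$. Relative entropy with respect to a product measure is superadditive. So one of the $M/\ell$ blocks of length $\ell$ has relative entropy at most $C\ell/\sqrt n$.

On that block, $y_n^*=y_n$ except with probability $(\ell+1)e^{-n}$. Pinsker's inequality and translation invariance of $y_n$ finish the proof. ∎

### Proof of Proposition 4

**Lower bound.** Choose $\ell=\lfloor c\sqrt n\rfloor$ so that the distance in Proposition 3 is at most $1/10$. By the central limit theorem, $|y_n(x+2\ell)-y_n(x)|\ge c\sqrt\ell$ with probability at least $1/2$ for large $n$. The two terms have the same law, so

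$$4\operatorname{Var}y_n(x)\ge\mathbb E\big(y_n(x+2\ell)-y_n(x)\big)^2\ge c\sqrt n.$$

Now use $\operatorname{Var}v_n=\operatorname{Var}y_{n+1}(x_0)-\operatorname{Var}\omega$.

**Upper bound from a stationary row.** Let $n$ be even and $\ell=\lceil\sqrt n\rceil$. Write $\langle\cdot\rangle_x$ for the average over $x,x+2,\dots,x+2(\ell-1)$. Averaging (4) gives $\tilde y_n(x)-\tilde y_0(x)=T_1-T_2+T_3-T_4$, where

$$T_1=\tilde y_n(x)-\langle\tilde y_n\rangle_x,\qquad T_2=\tilde y_0(x)-\langle\tilde y_0\rangle_x,$$

$$T_3=\sum_{j=1}^{n/2}\langle\omega_{2j}-\mathbb E\omega\rangle_x,\qquad T_4=\sum_{j=1}^{n/2}\langle\hat\omega_{2j-2}-\mathbb E\omega\rangle_x.$$

By Proposition 2, each $T_i$ is a linear combination of i.i.d. centred variables with exponential tails. Its squared coefficients sum to at most $\ell$. Hence

$$\mathbb P\big(|T_i|>\tau\sqrt\ell\big)\le Ce^{-c\tau},\qquad \|\tilde y_n(x)-\tilde y_0(x)\|_2\le Cn^{1/4}.\tag{5}$$

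For each fixed $i$, the variables $T_i$ at $x=2\ell,4\ell,\dots,2M\ell$ are independent.

**Upper bound from the zero row.** Drive $y$ and $\tilde y$ with the same tolls, and normalize $\tilde y_0(-n)=0$. Fix a large $\tau$ and put $L=\tau\sqrt\ell$. Let $\mathcal C$ be the event that $|\tilde y_0|\le L$ on $[-n,2M\ell+n]$.

Let $Q_i$ count the sites among $2\ell,\dots,2M\ell$ where $|T_i|>L$. Independence and (5) give $\mathbb Ee^{c\tau Q_i/2}\le\exp(CMe^{-c\tau/2})$. By Jensen's inequality and T1,

$$\frac{c\tau}2\,\mathbb E[Q_i\mid\mathcal C]\le\log\frac{\mathbb Ee^{c\tau Q_i/2}}{\mathbb P(\mathcal C)}\le CMe^{-c\tau/2}+C\Big(1+\frac{M\ell+n}{\tau^2\ell}\Big).$$

On $\mathcal C$, nonexpansiveness gives $|y_n(x)|\le|\tilde y_n(x)-\tilde y_0(x)|+2L$ at these sites. So $|y_n(x)|>6L$ forces $|T_i|>L$ for some $i$. The field $y_n$ is translation invariant and independent of $\mathcal C$. Therefore

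$$M\,\mathbb P(|y_n(0)|>6L)\le\sum_{i=1}^4\mathbb E[Q_i\mid\mathcal C].$$

Letting $M\to\infty$ gives $\mathbb P(|y_n(0)|>6\tau\sqrt\ell)\le C\tau^{-3}$. Integrating this tail gives $\mathbb Ey_n(0)^2\le C\sqrt n$. ∎

### Proof of Proposition 5

Increasing $k$ by one if necessary, assume it is even. Put $\eta=y_n(x_0+1)-y_n(x_0-1)$, which is almost surely nonzero. The best opening is determined by $\operatorname{sgn}\eta$, and the probability of opening to the right is $(1-\tanh(\lambda\eta/2))/2$.

Let $f(t)$ be either $\operatorname{sgn}t$ or $\tanh(\lambda t/2)$. It suffices to show that every $[-1,1]$-valued depth-$k$ estimate of $f(\eta)$ has mean absolute error at least $ck^{-1/4}$.

**Reduction to a stationary row.** The variable $\eta$ is a function of the visible tolls and of $k+1$ increments of row $n-k$. Those increments are independent of the visible tolls. By Proposition 3, replacing them by i.i.d. increments of law $\rho$ changes the error by at most $Ck^{1/2}(n-k)^{-1/4}$. This is an arbitrarily small multiple of $k^{-1/4}$ once $n/k^3$ is large enough.

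**Two copies.** Run two independent stationary rows through the same $k$ rows of tolls, obtaining $\tilde y_k$ and $\tilde y_k'$. Let $\eta_i$ and $\eta_i'$ be their increments between sites $2i-2$ and $2i$. The agent gives the same estimate in both copies. By the triangle inequality, its error is at least $\frac12\mathbb E|f(\eta_1)-f(\eta_1')|$.

Put

$$S=\sum_{i=1}^mf(\eta_i),\qquad S'=\sum_{i=1}^mf(\eta_i'),\qquad X_j=\tilde y_j(2m)-\tilde y_j(0)\quad(j=0,k).$$

Each of $S,S'$ is a sum of $m$ i.i.d. centred variables bounded by 1. Also $\mathbb E[SX_k]=\beta m$, where $\beta=\int tf(t)\,\rho(dt)>0$. By (5) and Cauchy–Schwarz,

$$\mathbb E[SX_0]\ge\beta m-C\sqrt m\,k^{1/4}\ge\beta m/2$$

for $m=\lceil C'\sqrt k\rceil$ with $C'$ large.

On the other hand, $\mathbb E[S'X_0]=0$ by independence. Since $\|X_0\|_2\le C\sqrt m$, we obtain $\|S-S'\|_2\ge c\sqrt m$. We also have $\|S-S'\|_4\le C\sqrt m$. Hölder's inequality $\|Z\|_2^3\le\|Z\|_1\|Z\|_4^2$ now gives $\|S-S'\|_1\ge c\sqrt m$. By translation invariance,

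$$\mathbb E|f(\eta_1)-f(\eta_1')|\ge\frac{\|S-S'\|_1}{m}\ge ck^{-1/4}.\qquad∎$$

### Proof of Proposition 6

Assume first that $\lambda<\infty$. In this proof, the constants can be chosen independently of $\lambda$ for $\lambda\ge1$. This uses three facts about the tolls in that range: their second moments are bounded, their Poincaré constants are bounded by T2, and $\mathbb P(\omega\ge A)\ge e^{-A-1}$ for $A\ge0$.

Let $N$ be large and even. Put $r_N=\log N$ if $d=2$, and $r_N=1$ if $d\ge3$. Steps 1–4 prove that, under $\pi$, any two sites $o,o'$ of the same parity satisfy

$$\mathbb E\big(y(o)-y(o')\big)^2\le Cr_N.\tag{6}$$

The difference has mean zero, by the symmetry $x\mapsto o+o'-x$. By the triangle inequality, we may assume that the two sites are at graph distance at least 4.

**Step 1: Large slacks are rare.** The minimum $U^*$ of $U$ is attained at a constant field $y^*$ whose slacks all minimize $\Phi$. Convexity gives $U(y^*+h/2)-U^*\le(U(y^*+h)-U^*)/2$. A change of variables then yields

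$$\mathbb Ee^{(U-U^*)/2}\le2^{N^d}.$$

Fix $A>2d$. Call an edge *open* if its slack is at most $A$, and a unit cube *bad* if one of its edges is not open. Since $\min\Phi\le1$, an edge that is not open contributes at least $A/(2d)-1$ to $U-U^*$. Each edge lies in $2^{d-1}$ cubes. Markov's inequality therefore gives

$$\mathbb P(\text{all cubes are bad})\le\epsilon^{N^d},\qquad \epsilon=2\exp\big(-2^{-d}(A/(2d)-1)\big).$$

The law of the slacks is reflection positive through sites. Indeed, pin a site on the reflecting hyperplanes. Given the field on those hyperplanes, the two halves are independent and have mirror-image laws. By T3, any $m$ given cubes are all bad with probability at most $\epsilon^m$. We take $A$ large, depending only on $d$.

**Step 2: Open edges conduct well.** We show that, with probability at least $1/2$, the effective resistance between $o$ and $o'$ through open edges is at most $Cr_N$. Call this event $\mathcal G$.

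Identify each cube with its lowest corner, so that an edge between two good sites is open. Let $K(x)$ be the $*$-connected bad cluster of $x$, empty if $x$ is good. Counting connected sets gives $\mathbb P(|K(x)|\ge m)\le(C\epsilon)^m$.

For small $\epsilon$, a union bound shows that with probability at least $3/4$, every cluster has fewer than $N/4$ sites and no cluster's bounding box contains $o$ or $o'$. Work on this event, where T4 applies to each cluster.

The effective resistance between $o$ and $o'$ in the full torus is at most $Cr_N$. Decompose the unit current into a random simple path from $o$ to $o'$. Its visit probabilities $b(x)$ satisfy $\sum_xb(x)^2\le Cr_N$.

Follow this path until it first meets a bad cluster $K$. The sites just before its first visit and just after its last visit to $K$ lie in the exterior boundary of $K$. That boundary is connected and consists of good sites, so we can join the two sites within it. Continue along the rest of the path in the same way, and finally erase loops.

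The resulting path is open. It visits a site $q$ with probability at most

$$b(q)+\sum_{K\ *\text{-adjacent to }q}\ \sum_{x\in K}b(x).$$

A site is $*$-adjacent to at most $3^d$ clusters, and a cluster $K$ to at most $3^d|K|$ sites. By Cauchy–Schwarz, the corresponding unit flow has energy at most $C\sum_xb(x)^2(1+|K(x)|^2)$. This expression has expectation at most $Cr_N$. Markov's inequality and Thomson's principle give $\mathbb P(\mathcal G)\ge1/2$.

**Step 3: Open edges supply curvature.** Pin $y(o')=0$, and let $e^{-W}$ be the density of $T=y(o)$. Write $\mathbb E_t$ for expectation given $T=t$, and call the remaining sites *free*. Differentiation under the integral gives

$$W''(t)=\mathbb E_t\,\partial_t^2U-\operatorname{Var}_t(\partial_tU).$$

Let $\varphi\in C_c^\infty$ be a function of the free variables. Put $u(o)=1$, $u(o')=0$, and $u(x)=\partial_x\varphi$ at free sites. For $e=xz$, put $w_e=u(x)+u(z)$. Let $G=\partial_tU-\mathbb E_t\partial_tU$. Expanding the square, integrating by parts and using T5 gives

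$$W''(t)+\mathbb E_t(G-\mathcal L\varphi)^2=\mathbb E_t\Big[\|D^2\varphi\|_{\rm HS}^2+\sum_e\Phi''(s_e)w_e^2\Big].\tag{7}$$

We claim that every edge satisfies

$$\mathbb E_t\big[\mathbf 1_{e\text{ open}}\,w_e^2\big]\le C\,\mathbb E_t\big[|\nabla w_e|^2+\Phi''(s_e)w_e^2\big].\tag{8}$$

Label $e=xz$ so that $x$ and all its neighbours other than $z$ are free. If $e$ contains a pinned site, take that site as $z$. Otherwise take $x$ to have the parity of $o$.

*First vary $y(x)$.* Its conditional law is a translate of $\nu$. Let $\Psi$ be its potential, so that $\Psi''=\sum_{e'\ni x}\Phi''(s_{e'})$. Let $w$ be a smooth function that is constant outside a compact set, and let $H$ be a primitive of $w$. Integration by parts gives

$$\mathbb Ew^2=-\mathbb E[(H-\mathbb EH)(w'-\Psi'w)].$$

Cauchy–Schwarz, the Poincaré inequality and a second integration by parts then give

$$\mathbb Ew^2\le C\,\mathbb E(w'-\Psi'w)^2=C\,\mathbb E[(w')^2+\Psi''w^2].$$

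The ratio

$$p=\frac{\Phi''(s_e)}{\Psi''}=\frac{e^{-\lambda y(z)}}{\sum_{q\sim x}e^{-\lambda y(q)}}$$

is the probability of the move from $x$ to $z$. It is at most 1 and does not depend on $y(x)$. Multiplying the preceding inequality by $p$ gives

$$\mathbb E_t[pw_e^2]\le C\,\mathbb E_t\big[(\partial_xw_e)^2+\Phi''(s_e)w_e^2\big].\tag{9}$$

*Next vary the neighbours $q\ne z$ of $x$.* Write $\mathbb E'$ for expectation over these variables, given all the others. They are conditionally independent translates of $\nu$. Each equals a fresh toll minus a soft minimum that is at most $y(x)$.

If $e$ is open and all these tolls exceed $A$, then $y(q)\ge A-y(x)\ge y(z)$ for every such $q$, so $p\ge1/(2d)$. Hence $\mathbb E'p\ge c\,\mathbf 1_{e\text{ open}}$. Comparing two independent samples and using $p\le1$ gives

$$\mathbb E'p\cdot\mathbb E'w_e^2\le2\,\mathbb E'[pw_e^2]+4\operatorname{Var}'w_e\le2\,\mathbb E'[pw_e^2]+C\,\mathbb E'|\nabla w_e|^2.$$

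Together with (9), this proves (8).

Now sum (8) over edges, using $\sum_e|\nabla w_e|^2\le4d\|D^2\varphi\|_{\rm HS}^2$. The right side of (7) is then at least $c\,\mathbb E_t\sum_{e\text{ open}}w_e^2$.

Change the sign of $u$ on the parity class not containing $o$. Then $|w_e|$ is the difference across $e$ of a potential equal to 1 at $o$ and 0 at $o'$. By Dirichlet's principle, $\sum_{e\text{ open}}w_e^2\ge c/r_N$ on $\mathcal G$. This bound does not depend on $\varphi$. Letting $\mathcal L\varphi\to G$ in (7), as T5 allows, gives

$$W''(t)\ge\frac c{r_N}\,\mathbb P(\mathcal G\mid T=t).$$

**Step 4: From curvature to variance.** Since $\mathbb P(\mathcal G)\ge1/2$, we have $W''(T)\ge c/r_N$ with probability at least $1/4$.

Let $f_*$ be the maximum of the density of $T$. By unimodality, $\mathbb E|W'(T)|=2f_*$. So the interval $I=\{|W'|\le16f_*\}$ has probability at least $7/8$. It follows from T2 that

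$$\frac c{8r_N}\le\mathbb E[W''(T)\mathbf 1_{T\in I}]\le f_*\int_IW''\le32f_*^2\le\frac{32}{\operatorname{Var}T}.$$

This proves (6).

**Step 5: Back to the game.** Let $n$ be large and even, and take $N=4n$. Then $y_n(0)$ has the same law on the torus as on $\mathbb Z^d$. Run a stationary row $\tilde y_0$, normalized to have spatial average zero, with the same tolls.

Averaging (4) over all even sites shows that the spatial average of $\tilde y_n$ has $L^2$ norm at most $C\sqrt{n/N^d}\le C$. By (6), both $\tilde y_n(0)$ and every $\tilde y_0(x)$ then have $L^2$ norm at most $C\sqrt{r_N}$.

Each $\tilde y_0(x)$ is log-concave. By T2 and a union bound,

$$\big\|\max_x|\tilde y_0(x)|\big\|_2\le C\sqrt{r_N}\log N.$$

Nonexpansiveness gives $|y_n(0)|\le|\tilde y_n(0)|+\max_x|\tilde y_0(x)|$. Hence $\mathbb Ey_n(0)^2\le Cr_N\log^2N$, which proves the proposition for finite $\lambda$.

Finally, fix $n$ and let $\lambda\to\infty$. The finitely many relevant tolls converge in law to exponentials, and the soft minimum converges uniformly to the minimum. So $v_n$ converges in law to the minimax value. The constants are uniform for $\lambda\ge1$, and Fatou's lemma gives the bound at $\lambda=\infty$. ∎
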